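# The Critical Temperature of Entropy-Regularized Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Koeppl (2021) proved that relative entropy and Boltzmann fixed point iterations in finite mean field games are contractive at high enough temperature. We determine how high the temperature must be. For horizon $T$, reward range $R$, and Lipschitz constants $L_r$ and $L_p$ of rewards and transitions, the worst-case threshold for uniqueness of the relative entropy equilibrium is exactly

$$\eta^*=\frac14\sum_{t=1}^{T-1}\bigl(L_r+2L_pR(T-1-t)\bigr)(1+L_p)^{t-1}.$$

Above $\eta^*$, a fixed point iteration contracts for every state space, action space and prior policy. Below it, a game with nine states and two actions has at least three equilibria. We also determine the Boltzmann threshold up to a universal constant. For $L_p=0$ it is of order $T^{3/2}$, whereas $\eta^*$ is of order $T$. Finally, under discounting and mixing, we give a necessary and sufficient condition for the relative entropy threshold to stay bounded in the horizon.

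## 1 Introduction

Mean field games (MFGs; Huang et al., 2006; Lasry and Lions, 2007) replace a large population by one agent facing a flow of state distributions. The simplest way to look for an equilibrium is to alternate between computing a best response and computing the flow it induces. With finitely many states and actions, this map is typically discontinuous.

Cui and Koeppl (2021) therefore smooth the best response at a temperature $\eta$ around a prior policy $q$. They use either the soft action-value function (RelEnt iteration) or the ordinary one (Boltzmann iteration). Their Theorem 3 shows that both operators are contractions if

$$\eta>\max\left(\eta',\ \frac{|\mathcal A|(|\mathcal A|-1)K_QK_\Psi\,q_{\max}^2}{2q_{\min}^2}\right).\tag{1}$$

Here $K_Q$ is a Lipschitz constant of the action-value function, valid above some $\eta'>0$, and $K_\Psi$ is a Lipschitz constant of the map from policies to mean fields.

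A high temperature biases the equilibrium towards the prior, so the size of this threshold matters. The bound (1) grows quadratically with the number of actions and diverges as the prior concentrates. Moreover, $K_Q$ and $K_\Psi$ can each be of order $T$ even when transitions do not depend on the mean field. Later work has refined such sufficient conditions (Section 6). To our knowledge, none has been shown to be necessary for general horizons.

**A motivating example.** Each agent picks a side $\sigma=\pm1$ once. For the remaining $T-1$ steps it earns $L_r\sigma x/2$, where $1/2+x$ is the fraction of agents on side $+1$. Under a uniform prior, regularized equilibria solve

$$x=\tfrac12\tanh\bigl(L_r(T-1)x/2\eta\bigr).$$

This Curie–Weiss equation has three solutions for $\eta<L_r(T-1)/4$. One might expect a game with $T$ decisions per agent to need a temperature $T$ times larger. We show that, with mean-field-independent transitions, RelEnt iteration needs no increase at all, while Boltzmann iteration needs a factor of order $\sqrt T$.

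**Our contribution.** We find the exact critical temperature for RelEnt equilibria under the assumptions of Cui and Koeppl, including mean-field-dependent transitions (Theorem 1). Their own RelEnt operator contracts above $\sqrt2\,\eta^*$ in general, and above $\eta^*$ if $L_p=0$ (Theorem 2). For Boltzmann equilibria we determine the threshold within a factor of 9 for all parameter values (Theorem 3). Lastly, we characterize when one temperature suffices for all horizons (Theorem 4). For entropy regularization, this extends the parameter range of Aydın et al. (2025) and Aydın and Başar (2026) to the largest possible one.

All our lower bounds exhibit multiple equilibria. They therefore rule out contraction in every metric, for every operator whose fixed points are the equilibria.

## 2 Finite mean field games

### 2.1 Model

A game consists of finite sets $\mathcal S$ and $\mathcal A$, times $t=0,\dots,T-1$ with $T\ge2$, an initial law $\mu_0$, rewards $r(s,a,\nu)$ and transitions $p(s'\mid s,a,\nu)$, where $\nu\in\mathcal P(\mathcal S)$. Write $\|h\|=\frac12\sum_x|h(x)|$ for the total variation norm and $\operatorname{sp}f=\max f-\min f$ for the span. Fix $R,L_r>0$ and $L_p\ge0$.

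**Assumption 1.** The functions $r$ and $p$ are Lipschitz in $\nu$, and for all $s,a,\nu,\nu'$,

$$
\begin{aligned}
\operatorname{sp}r(\cdot,\cdot,\nu)&\le R,\\
\operatorname{sp}\bigl(r(\cdot,\cdot,\nu)-r(\cdot,\cdot,\nu')\bigr)&\le L_r\|\nu-\nu'\|,\\
\|p(\cdot\mid s,a,\nu)-p(\cdot\mid s,a,\nu')\|&\le L_p\|\nu-\nu'\|.
\end{aligned}
$$

This is the Lipschitz assumption of Cui and Koeppl, with the constants named.

Let $\mathcal M$ be the set of mean fields $\mu=(\mu_t)_{t<T}$ starting at $\mu_0$. For $w>0$, it is complete under the metric

$$d_w(\mu,\mu')=\max_{1\le t<T}w^{1-t}\|\mu_t-\mu'_t\|.$$

The metric $d_1$ is the usual sup metric. A Markov policy $\pi$ induces the mean field $\nu=\Psi(\pi)$ given by $\nu_0=\mu_0$ and

$$\nu_{t+1}(s')=\sum_{s,a}\nu_t(s)\,\pi_t(a\mid s)\,p(s'\mid s,a,\nu_t).\tag{2}$$

### 2.2 Regularized equilibria

Fix a temperature $\eta>0$ and a prior policy with $q_t(a\mid s)>0$. We allow a discount factor $\gamma\in(0,1]$, but take $\gamma=1$ unless stated otherwise. Given $\mu\in\mathcal M$, set $V_T=0$ and

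$$Q_t(s,a)=r(s,a,\mu_t)+\gamma\sum_{s'}p(s'\mid s,a,\mu_t)V_{t+1}(s'),\qquad \pi_t(a\mid s)\propto q_t(a\mid s)e^{Q_t(s,a)/\eta}.$$

The recursion is closed in one of two ways:

$$V_t(s)=\eta\log\sum_aq_t(a\mid s)e^{Q_t(s,a)/\eta}\quad\text{(RelEnt)},\qquad V_t(s)=\max_aQ_t(s,a)\quad\text{(Boltzmann)}.$$

Denote the resulting policies by $\tilde\Phi_\eta(\mu)$ and $\Phi_\eta(\mu)$ respectively. The operators of Cui and Koeppl are $\tilde\Gamma_\eta=\Psi\circ\tilde\Phi_\eta$ and $\Gamma_\eta=\Psi\circ\Phi_\eta$. A fixed point, together with its policy, is called an *$\eta$-RelEnt* or *$\eta$-Boltzmann mean field equilibrium* (MFE).

We also use the *frozen operator* $\hat\Gamma_\eta$. Its value at $\mu$ is given by (2) with $\pi=\tilde\Phi_\eta(\mu)$ and with $p(s'\mid s,a,\mu_t)$ in place of $p(s'\mid s,a,\nu_t)$. By induction on $t$, the operators $\hat\Gamma_\eta$ and $\tilde\Gamma_\eta$ have the same fixed points. They cost the same to evaluate, and they coincide if $L_p=0$.

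**Definition 1.** The *critical temperature* $\eta_{\rm RE}$ is the infimum of all $\eta_0$ such that, for every $\eta>\eta_0$, every game satisfying Assumption 1 has a unique $\eta$-RelEnt MFE under every positive prior. Define $\eta_{\rm B}$ in the same way for Boltzmann MFE.

## 3 Critical temperatures

### 3.1 Relative entropy mean field games

Put $c_t=L_r+2L_pR(T-1-t)$ and

$$\eta^*=\eta^*(T)=\frac14\sum_{t=1}^{T-1}c_t(1+L_p)^{t-1}.$$

For $L_p=0$ this equals $L_r(T-1)/4$. For $L_p>0$,

$$\eta^*=\frac{L_r+2R}{4}\cdot\frac{(1+L_p)^{T-1}-1}{L_p}-\frac{R(T-1)}2.$$

**Theorem 1.** *For all $T,R,L_r,L_p$ we have $\eta_{\rm RE}=\eta^*$. More precisely:*

*(a) Let $\eta>\eta^*$ and $\theta=(\eta^*/\eta)^{1/(T-1)}$. Under Assumption 1 and for any positive prior, $\hat\Gamma_\eta$ is a contraction with factor $\theta$ in the metric $d_{1+L_p/\theta}$.*

*(b) For each $\eta<\eta^*$, some game with nine states and two actions satisfies Assumption 1 and has at least three $\eta$-RelEnt MFE under the uniform prior.*

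*Proof.* See Appendix A.3.

The idea behind (a) is as follows. Perturbing $\mu$ changes the log-likelihood of an agent's actions by a sum of $T$ terms. For the soft action-value function, these terms are martingale increments of a single bounded random variable, the perturbation of the return divided by $\eta$. Their variances sum to at most the variance of that variable. Multiplying separate Lipschitz constants, as in (1), loses this cancellation.

The same argument covers the original operators. Define

$$C=\Bigl(1+L_p\sum_{k=2}^{T-2}(1+L_p)^{-k}\Bigr)^{1/2}<\sqrt2,\qquad H=\sum_{k=0}^{T-2}(1+L_p)^{-k}\le\min\{T-1,\ 1+1/L_p\}.$$

**Theorem 2.** *Under Assumption 1, for any $\eta>0$ and any positive prior, $\tilde\Gamma_\eta$ and $\Gamma_\eta$ are Lipschitz in $d_{1+L_p}$ with constants $C\eta^*/\eta$ and $\sqrt H\,\eta^*/\eta$ respectively.*

*Proof.* See Appendix A.4.

Thus the right side of (1) can be replaced by $C\eta^*$ for RelEnt iteration and by $\sqrt H\eta^*$ for Boltzmann iteration. If $L_p=0$ or $T\le3$, then $C=1$, and the first threshold is exactly optimal by Theorem 1(b).

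Neither threshold involves the prior. This is useful for the prior descent method of Cui and Koeppl, which repeatedly replaces $q$ by the latest equilibrium policy. One fixed temperature makes every inner loop converge at the same guaranteed rate, even if $q_{\min}$ tends to zero.

### 3.2 Boltzmann iteration

The ordinary action-value function evaluates the greedy policy, while the population follows the softened one. The cancellation above then fails, and the extra factor $\sqrt H$ is necessary.

**Theorem 3.** *For all $T,R,L_r,L_p$,*

$$\tfrac19\sqrt H\,\eta^*\le\eta_{\rm B}\le\sqrt H\,\eta^*.$$

*The lower bound holds already for two actions and the uniform prior. In particular, if $L_p=0$, then $\eta_{\rm B}=\Theta(L_rT^{3/2})$, while $\eta_{\rm RE}=L_r(T-1)/4$.*

*Proof.* See Appendix A.5.

## 4 Horizon-independent temperatures

Since $\eta^*$ is unbounded in $T$, a temperature that works for all horizons requires more structure. Let $\gamma,\kappa\in(0,1]$. We ask only that the dynamics mix under the prior.

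**Assumption 2.** The kernels $P^q_{t,\nu}(\cdot\mid s)=\sum_aq_t(a\mid s)p(\cdot\mid s,a,\nu)$ satisfy

$$\|P^q_{t,\nu}(\cdot\mid s)-P^q_{t,\nu}(\cdot\mid\tilde s)\|\le\kappa\qquad\text{for all }t,\nu,s,\tilde s.$$

Let $\eta_{\rm RE}^{\gamma,\kappa}(T)$ be the critical temperature over games with discount $\gamma$ and priors satisfying Assumptions 1 and 2. Theorem 1 covers $\gamma=\kappa=1$. The remaining cases are governed by

$$\lambda=\gamma\kappa(\kappa+L_p).$$

**Theorem 4.** *Let $\gamma\kappa<1$, $B=2R/(1-\gamma\kappa)$ and $c=L_r+2\gamma L_pB$.*

*(a) If $\lambda<1$, then under Assumptions 1 and 2, for every $T$, the operator $\tilde\Gamma_\eta$ is a contraction in some $d_w$ whenever*

$$\eta>\max\left\{\frac{B^2}{2R},\ \frac{2(2+L_p)B}{1-\lambda},\ \frac{4\gamma c}{(1-\lambda)^2}\right\}.$$

*(b) If $\lambda=1$, then $\eta_{\rm RE}^{\gamma,\kappa}(T)$ is $\Omega(T)$ and $O(T^2)$.*

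*(c) If $\lambda>1$, then $\eta_{\rm RE}^{\gamma,\kappa}(T)=\Theta(\lambda^T)$.*

*The implied constants depend only on $R,L_r,L_p,\gamma,\kappa$. In particular, the critical temperature is bounded in $T$ if and only if $\lambda<1$.*

*Proof.* See Appendix A.6.

## 5 Examples

Two benchmarks of Cui and Koeppl have $T=2$, so both operators contract above $L_r/4$.

In their left-right game, the rewards of the two sides are $-\nu(\mathsf L)$ and $-2\nu(\mathsf R)$. Hence $L_r=3$, and convergence is guaranteed for $\eta>0.75$. They report a guarantee for $\eta>1$ and observe convergence from about $0.7$.

In their rock-paper-scissors game, the rewards are $2\nu(\mathsf S)-\nu(\mathsf P)$, $4\nu(\mathsf R)-2\nu(\mathsf S)$ and $6\nu(\mathsf P)-3\nu(\mathsf R)$. Checking the extreme directions $\delta_s-\delta_{s'}$ gives $L_r=13$ and $K_Q=9$, and $K_\Psi=1$. The threshold drops from $27$ in (1) to $3.25$.

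## 6 Related work

High-temperature contraction is also known for stationary games (Anahtarci et al., 2023), quantal response equilibria (Eich et al., 2025), and average-reward games, where Akbas et al. (2026) use span seminorms.

The closest finite-horizon results are those of Aydın et al. (2025) and Aydın and Başar (2026). They majorize the iteration by a nonnegative matrix and analyze its spectral radius sharply, which gives sufficient conditions for uniqueness. With a uniform prior, their transition constant $K$ corresponds to $\kappa=K/2$ and $L_p=K$. Their horizon-independent condition (Aydın and Başar, 2026, Corollary 1) then requires $\gamma(\kappa+L_p)<1$ at any temperature. Theorem 4 gains a factor $\kappa$ and shows that the resulting condition is necessary under our assumptions. Their work also covers general strongly convex regularizers and several populations, which we do not treat. Like $\hat\Gamma_\eta$, their iteration evaluates transitions at the previous iterate. Our use of exponential weights follows this line of work, including the continuous-time results of Yan et al. (2026).

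For static logit models, the bifurcation in the motivating example is classical (Brock and Durlauf, 2001), and Wang (2026) gives a sharp Euclidean threshold for affine payoffs. Our examples combine this bifurcation with population dynamics that amplify a small imbalance. Yardim et al. (2024) used such amplification to prove lower bounds on finite-agent approximation.

Our upper bounds use two standard tools: likelihood ratio derivatives (Williams, 1992) and the law of total variance for returns (Sobel, 1982; Azar et al., 2013).

## 7 Conclusion

The critical temperature of relative entropy MFGs has a closed form that depends on neither the numbers of states and actions nor the prior. Boltzmann iteration can require a temperature larger by a factor of order $\sqrt T$. These are worst-case thresholds, and a particular game may converge well below them.

Three smaller gaps remain. We do not know whether the factor $C<\sqrt2$ is needed for $\tilde\Gamma_\eta$, the exact constant in Theorem 3, or the exact growth at $\lambda=1$ in Theorem 4.

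## A Proofs

We use three elementary facts, in which $h$ is a signed measure of total mass zero.

- **(F1)** $|\sum hf|\le\|h\|\operatorname{sp}f$, and $\|h\|=\max_{0\le f\le1}\sum hf$.
- **(F2)** A random variable with values in an interval of length $D$ has variance at most $D^2/4$.
- **(F3)** If any two rows of a stochastic matrix $P$ are within distance $\kappa$, then $\|hP\|\le\kappa\|h\|$ and $\operatorname{sp}(Pf)\le\kappa\operatorname{sp}f$.

### A.1 Sensitivity of the operators

Fix one of the three operators and $\mu,\mu'\in\mathcal M$. Put $\Delta_t=\|\mu_t-\mu'_t\|$, so that $\Delta_0=0$. For $u\in[0,1]$ let $\mu^u=(1-u)\mu+u\mu'$. Let $Q,V,\pi$ be computed at $\mu^u$, and let $\nu$ be the image of $\mu^u$ under the operator.

Write $r_t,p_t$ for the rewards and transitions at $\mu_t^u$, and $\bar p_t$ for the transitions used in the forward recursion. Thus $\bar p_t=p_t$ for $\hat\Gamma_\eta$, and $\bar p_t=p(\cdot\mid\cdot,\cdot,\nu_t)$ for $\tilde\Gamma_\eta$ and $\Gamma_\eta$.

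These finitely many quantities are Lipschitz in $u$, hence simultaneously differentiable at almost every $u\in(0,1)$. Fix such a $u$, denote derivatives by dots, and put $e_t=\|\dot\nu_t\|$, so that $e_0=0$. By integration over $u$, the operator is $K$-Lipschitz in $d_w$ once we show

$$e_t\le Kw^{t-1}d_w(\mu,\mu')\qquad(1\le t<T).\tag{3}$$

Define

$$g_t(s,a)=\dot r_t(s,a)+\gamma\sum_{s'}\dot p_t(s'\mid s,a)V_{t+1}(s'),\qquad Z_t(s,a)=\dot Q_t(s,a)-\sum_{b}\pi_t(b\mid s)\dot Q_t(s,b).$$

Differentiating the Bellman recursion, and using Assumption 1 and (F1), gives

$$\dot Q_t=g_t+\gamma p_t\dot V_{t+1},\qquad\operatorname{sp}g_t\le\bigl(L_r+2\gamma L_p\operatorname{sp}V_{t+1}\bigr)\Delta_t.\tag{4}$$

Differentiating the softmax, and using (F2), gives

$$\dot\pi_t(a\mid s)=\frac{\pi_t(a\mid s)Z_t(s,a)}\eta,\qquad\|\dot\pi_t(\cdot\mid s)\|\le\frac{\operatorname{sp}\dot Q_t}{4\eta}.\tag{5}$$

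In the RelEnt case, $\dot V_t(s)=\sum_a\pi_t(a\mid s)\dot Q_t(s,a)$. In the Boltzmann case, $\dot V_t(s)=\dot Q_t(s,a^*)$ for any maximizer $a^*$, because the nonnegative function $V_t(s)-Q_t(s,a^*)$ vanishes at the interior point $u$.

For the rest of this subsection let $\gamma=1$, and put $D=\sum_{t=1}^{T-1}c_t\Delta_t$.

**Lemma 1.** *For all $t$, $\operatorname{sp}g_t\le c_t\Delta_t$ and $\operatorname{sp}\dot Q_t\le D$.*

*Proof.* In both cases $V_t(s)$ lies between $\min_aQ_t(s,a)$ and $\max_aQ_t(s,a)$. Hence $\operatorname{sp}V_t\le R+\operatorname{sp}V_{t+1}$, and so $\operatorname{sp}V_{t+1}\le R(T-1-t)$. The first claim follows from (4).

In both cases $\dot V_t(s)$ is an average of $\dot Q_t(s,\cdot)$. So (4) gives $\operatorname{sp}\dot V_t\le\operatorname{sp}\dot Q_t\le c_t\Delta_t+\operatorname{sp}\dot V_{t+1}$, which proves the second claim. ∎

Let $(S_k,A_k)$ be the chain with initial law $\mu_0$, policy $\pi$ and transitions $\bar p$. Then $S_k$ has law $\nu_k$. Put

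$$\Sigma_t=\sum_{k<t}\mathbb E\,Z_k(S_k,A_k)^2.$$

**Lemma 2.** *For $\hat\Gamma_\eta$,*

$$e_t\le\frac{\sqrt{\Sigma_t}}{2\eta}+L_p\sum_{k=1}^{t-1}\Delta_k.$$

*For $\tilde\Gamma_\eta$ and $\Gamma_\eta$, the same holds with $e_k$ in place of $\Delta_k$.*

*Proof.* Let $f:\mathcal S\to[0,1]$. Let $f_k(s)\in[0,1]$ be the expectation of $f(S_t)$ for the chain started from $s$ at time $k$. Set $M_t=\sum_{k<t}Z_k(S_k,A_k)$. Write $\sum\nu_tf$ as a sum over trajectories and apply the product rule. By (5),

$$\sum_s\dot\nu_t(s)f(s)=\frac1\eta\mathbb E[f(S_t)M_t]+\sum_{k<t}\mathbb E\sum_{s'}\dot{\bar p}_k(s'\mid S_k,A_k)f_{k+1}(s').$$

Each $Z_k(S_k,A_k)$ has mean zero given the history up to $S_k$. Hence $\mathbb EM_t=0$ and $\mathbb EM_t^2=\Sigma_t$, so

$$\mathbb E[f(S_t)M_t]=\mathbb E\bigl[(f(S_t)-\tfrac12)M_t\bigr]\le\tfrac12\sqrt{\Sigma_t}.$$

By (F1), the $k$-th term of the last sum is at most $\max_{s,a}\|\dot{\bar p}_k(\cdot\mid s,a)\|$. This is at most $L_p\Delta_k$ for $\hat\Gamma_\eta$ and at most $L_pe_k$ for the other two operators. Maximizing over $f$ finishes the proof. ∎

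**Lemma 3.** *For $1\le t<T$ we have $\Sigma_t\le v_tD^2/4$, where*

$$v_t=1\ \text{ for }\hat\Gamma_\eta,\qquad v_t=1+L_p(t-2)_+\ \text{ for }\tilde\Gamma_\eta,\qquad v_t=t\ \text{ for }\Gamma_\eta.$$

*Proof.* For $\Gamma_\eta$, each term of $\Sigma_t$ is at most $D^2/4$ by Lemma 1 and (F2).

Now consider the two RelEnt operators. Subtracting a constant from each $g_k$ shifts the solution of the recursion $\dot Q_k=g_k+p_k\dot V_{k+1}$, $\dot V_k=\sum_a\pi_k\dot Q_k$, $\dot V_T=0$ by constants, and leaves $Z$ unchanged. By Lemma 1 we may therefore assume $|g_k|\le c_k\Delta_k/2$. Then $|\dot Q_k|$ and $|\dot V_k|$ are at most $\frac12\sum_{j\ge k}c_j\Delta_j$. Define

$$X_k=\sum_{j<k}g_j(S_j,A_j)+\dot V_k(S_k),\qquad Y_k=\sum_{j<k}g_j(S_j,A_j)+\dot Q_k(S_k,A_k).$$

Both are bounded in absolute value by $D/2$. Since $Y_k=X_k+Z_k(S_k,A_k)$, and the last term is centered given the history up to $S_k$,

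$$\mathbb E\,Z_k(S_k,A_k)^2=\mathbb EY_k^2-\mathbb EX_k^2.\tag{6}$$

Condition on the history up to $A_k$. Then $X_{k+1}=\xi(S_{k+1})$, where

$$\xi(s')=\sum_{j\le k}g_j(S_j,A_j)+\dot V_{k+1}(s').$$

We have $|\xi|\le D/2$ on all of $\mathcal S$, and the mean of $\xi$ under $p_k(\cdot\mid S_k,A_k)$ is $Y_k$. Let $\delta_k=\max_{s,a}\|\bar p_k(\cdot\mid s,a)-p_k(\cdot\mid s,a)\|$. By (F1) and Jensen's inequality,

$$\sum_{s'}\bar p_k(s'\mid S_k,A_k)\xi(s')^2\ \ge\ \sum_{s'}p_k(s'\mid S_k,A_k)\xi(s')^2-\delta_k\frac{D^2}4\ \ge\ Y_k^2-\delta_k\frac{D^2}4.$$

Thus $\mathbb EY_k^2-\mathbb EX_{k+1}^2\le\delta_kD^2/4$. Summing (6),

$$\Sigma_t=\mathbb EY_{t-1}^2-\mathbb EX_0^2+\sum_{k=0}^{t-2}\bigl(\mathbb EY_k^2-\mathbb EX_{k+1}^2\bigr)\le\frac{D^2}4\Bigl(1+\sum_{k=0}^{t-2}\delta_k\Bigr).$$

For $\hat\Gamma_\eta$ all $\delta_k$ vanish. For $\tilde\Gamma_\eta$ we have $\delta_k\le L_p\|\nu_k-\mu^u_k\|\le L_p$, and $\delta_0=0$. ∎

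### A.2 Games with multiple equilibria

One construction gives all the lower bounds. Let $W_n$ be a sum of $n$ independent uniform signs, and recall that $\lambda=\gamma\kappa(\kappa+L_p)$.

**Lemma 4.** *Let $n\le T-1$ be a positive odd integer, and suppose that $n=1$ or $\gamma=\kappa=1$. Let*

$$0<\eta<\underline\eta_n:=\frac{\gamma\kappa^2\,\mathbb E|W_n|}4\sum_{t=n}^{T-1}\lambda^{t-n}\Bigl(L_r+2\gamma L_pR\sum_{i=0}^{T-2-t}(\gamma\kappa)^i\Bigr).$$

*Then some game with two actions and the uniform prior satisfies Assumptions 1 and 2 and has at least three $\eta$-Boltzmann MFE. If $n=1$, this game has nine states and also has at least three $\eta$-RelEnt MFE.*

*Proof.* Take $\varepsilon>0$ small, and put

$$\rho=\kappa-4L_p\varepsilon>0,\qquad R'=R-L_r\varepsilon>0,\qquad\zeta=\sqrt\varepsilon\le R/2.$$

Let $[x]_\varepsilon$ denote $x$ clipped to $[-\varepsilon,\varepsilon]$.

*The game.* The actions are $\pm1$. Each agent first casts $n$ votes and then moves among eight *payoff states* $z=(\tau,\sigma,\omega)\in\{\pm1\}^3$. The mean field enters only through

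$$x(\nu)=\tfrac12\sum_z\sigma\,\nu(z),\qquad\chi(\nu)=[x(\nu)]_\varepsilon,$$

where the sum runs over payoff states. Both functions are 1-Lipschitz by (F1).

A *voting state* $(i,m,\ell)$ records the number $i<n$ of votes cast, their sum $m$, and the last vote $\ell$. All agents start at $(0,0,0)$, which is the only voting state if $n=1$. In a voting state, action $a$ earns $\zeta a\ell$.

- If $i<n-1$, the next state is $(i+1,m+a,a)$.
- If $i=n-1$, the next state is the payoff state $(a,\operatorname{sgn}(m+a),1)$ with probability $\rho$, and a uniformly random payoff state otherwise. The sum $m+a$ is odd, so it is nonzero.

In payoff states the action has no effect, and

$$r(z,a,\nu)=\tfrac12\bigl(R'\omega+L_r\chi(\nu)\tau\bigr),$$

$$p(z'\mid z,a,\nu)=\rho\,\mathbf 1_{z'=z}+\frac{1-\rho}8+\frac{L_p\chi(\nu)}4(\sigma'+\tau\omega').\tag{7}$$

*The assumptions.* The last term of (7) sums to zero over $z'$, and its absolute value is at most $L_p\varepsilon/2\le(1-\rho)/8$. So (7) is a probability vector. Since $\sum_{z'}|\sigma'+\tau\omega'|=8$, replacing $\nu$ by $\nu'$ changes it by $L_p|\chi(\nu)-\chi(\nu')|$ in total variation. All rewards lie in $[-R/2,R/2]$, and each changes by at most $L_r\|\nu-\nu'\|/2$. This verifies Assumption 1.

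Assumption 2 is vacuous if $\kappa=1$. If $n=1$, each transition law is the sum of a point mass of weight $\rho$, a common uniform part, and a signed measure of norm at most $L_p\varepsilon$. Any two such laws are within distance $\rho+2L_p\varepsilon\le\kappa$, which gives Assumption 2.

*Payoff phase.* By (7), the next state has means

$$\mathbb E\tau'=\rho\tau,\qquad\mathbb E\sigma'=\rho\sigma+2L_p\chi,\qquad\mathbb E\omega'=\rho\omega+2L_p\chi\tau.\tag{8}$$

For any $\mu$, both Bellman recursions therefore give $V_t(z)=\frac12(\alpha_t\tau+\beta_t\omega)$, where $\alpha_T=\beta_T=0$ and

$$\beta_t=R'+\gamma\rho\beta_{t+1},\qquad\alpha_t=(L_r+2\gamma L_p\beta_{t+1})\chi(\mu_t)+\gamma\rho\alpha_{t+1}.$$

Put

$$h=\frac{\gamma\rho}2\alpha_n=\frac{\gamma\rho}2\sum_{t=n}^{T-1}(\gamma\rho)^{t-n}(L_r+2\gamma L_p\beta_{t+1})\chi(\mu_t).\tag{9}$$

Then $|h|\le T(L_r+2L_pRT)\varepsilon$. For small $\varepsilon$ we thus have $|h|\le\zeta$ for every $\mu$.

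*Voting phase.* We claim that at time $i$ in state $(i,m,\ell)$, the action value equals $(\zeta\ell+h)a$ plus a constant independent of $m,\ell,a$. For $i=n-1$ this follows from the formula for $V_n$, under either recursion.

If $n>1$, then $\gamma=1$ and we use the Boltzmann recursion. For $\ell=\pm1$ we have $\max_a(\zeta\ell+h)a=\zeta+h\ell$, since $|h|\le\zeta$. So the claim passes from $i$ to $i-1$.

The votes therefore form a Markov chain with $A_{-1}=0$ and

$$\mathbb P(A_i=a\mid A_{i-1}=\ell)\propto e^{a(\zeta\ell+h)/\eta}.\tag{10}$$

Let $N(\zeta,h)=\mathbb E\operatorname{sgn}(A_0+\dots+A_{n-1})$ under (10). This function is smooth on $\mathbb R^2$. Flipping all votes shows that it is odd in $h$. At $\zeta=0$ the votes are independent, and differentiation gives

$$\partial_hN(0,0)=\mathbb E[\operatorname{sgn}(W_n)W_n]/\eta=\mathbb E|W_n|/\eta.$$

*Fixed points.* For $y\in\mathbb R$, set $x_n=y$ and $x_{t+1}=\rho x_t+L_p[x_t]_\varepsilon$. Let $h(y)$ be given by (9) with $[x_t]_\varepsilon$ in place of $\chi(\mu_t)$, and define

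$$F(y)=\tfrac\rho2N(\zeta,h(y)).$$

Suppose $F(y)=y$. Let $\mu$ be induced by a policy that votes according to (10) with $h=h(y)$. Then $x(\mu_n)=F(y)=y$, and (8) gives $x(\mu_t)=x_t$ for all $t\ge n$. The regularized response to $\mu$ hence votes according to (10) with the same $h$, and so induces $\mu$. Distinct fixed points of $F$ thus give distinct equilibria.

The map $F$ is continuous, odd and bounded. For $y$ near zero, $x_t=(\rho+L_p)^{t-n}y$, so

$$F'(0)=\frac{\gamma\rho^2}4\,\partial_hN(\zeta,0)\sum_{t=n}^{T-1}\bigl(\gamma\rho(\rho+L_p)\bigr)^{t-n}(L_r+2\gamma L_p\beta_{t+1}).$$

As $\varepsilon\to0$, this tends to $\underline\eta_n/\eta>1$. Fix a small $\varepsilon$ with $F'(0)>1$. Then $F(y)>y$ for small $y>0$, and $F(y)<y$ for large $y$. So $F$ has a fixed point $y^*>0$, and $0$ and $-y^*$ are fixed points too. ∎

For $\gamma=\kappa=1$, shifting the summation index gives

$$\underline\eta_n=\mathbb E|W_n|\;\eta^*(T-n+1).\tag{11}$$

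### A.3 Proof of Theorem 1

Part (b) is Lemma 4 with $n=1$, together with (11).

For (a), let $w=1+L_p/\theta$ and $d=d_w(\mu,\mu')$. Since $w\le(1+L_p)/\theta$,

$$D\le d\sum_{t=1}^{T-1}c_tw^{t-1}\le4\eta^*\theta^{-(T-2)}d=4\eta\theta d.$$

Lemmas 2 and 3, together with $L_p=\theta(w-1)$, give

$$e_t\le\frac D{4\eta}+L_pd\sum_{k=1}^{t-1}w^{k-1}\le\theta d+\theta(w^{t-1}-1)d=\theta w^{t-1}d.$$

This is (3) with $K=\theta<1$. Banach's fixed point theorem now gives a unique equilibrium. Together with (b), this proves $\eta_{\rm RE}=\eta^*$. ∎

### A.4 Proof of Theorem 2

Let $w=1+L_p$, so that $D\le4\eta^*d_w(\mu,\mu')$. By Lemmas 2 and 3,

$$e_t\le\frac D{4\eta}\sqrt{v_t}+L_p\sum_{k=1}^{t-1}e_k.$$

Induction on $t$ yields

$$e_t\le\frac D{4\eta}\,w^{t-1}\sum_{k=1}^tm_k\sqrt{v_k},\qquad m_k=L_pw^{-k}\ \ (k<t),\qquad m_t=w^{1-t}.$$

The weights satisfy $\sum_{i>k}m_i=w^{-k}$ for $0\le k<t$. In particular, they sum to one. Set $v_0=0$. Jensen's inequality and summation by parts give

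$$\Bigl(\sum_{k=1}^tm_k\sqrt{v_k}\Bigr)^2\le\sum_{k=1}^tm_kv_k=\sum_{k=0}^{t-1}w^{-k}(v_{k+1}-v_k).$$

For $\tilde\Gamma_\eta$ the increments of $v$ are $1,0,L_p,L_p,\dots$, so the right side is at most $C^2$. For $\Gamma_\eta$ they all equal one, so it is at most $H$. This proves (3) with the stated constants. ∎

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 2.

For the lower bound, let $j$ be the largest even integer with $j\le(H-1)/4$, and let $n=j+1$. Then $1\le n\le H\le T-1$ and $H<4j+9\le9n$. We claim that

$$\eta^*(T-j)\ge\eta^*(T)/2.\tag{12}$$

Put $w=1+L_p$, and define

$$G_m=\sum_{i<m}w^i,\qquad K_m=\sum_{i<m}G_i=\sum_{i<m}(m-1-i)w^i,$$

where the sums start at $i=0$. Then $4\eta^*(m+1)=L_rG_m+2L_pRK_m$ for every $m\ge1$.

Take $m=T-1$, so that $H=G_m/w^{m-1}$ and $H-1=G_{m-1}/w^{m-1}$. First,

$$G_m-G_{m-j}\le jw^{m-1}=jG_m/H\le G_m/4.$$

Second,

$$(H-1)G_{m-1}=\sum_{i,l=0}^{m-2}w^{i+l-(m-1)}\le\sum_{i,l=0}^{m-2}w^{\min(i,l)}\le2K_m.$$

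Hence $K_m-K_{m-j}\le jG_{m-1}\le K_m/2$, which proves (12).

The sharp Khintchine inequality (Szarek, 1976) gives $\mathbb E|W_n|\ge\sqrt{n/2}$. By Lemma 4, (11) and (12),

$$\eta_{\rm B}\ge\underline\eta_n\ge\tfrac12\sqrt{H/18}\;\eta^*\ge\tfrac19\sqrt H\,\eta^*.\qquad∎$$

### A.6 Proof of Theorem 4

*Lower bounds.* Lemma 4 with $n=1$ gives

$$\eta_{\rm RE}^{\gamma,\kappa}(T)\ge\frac{\gamma\kappa^2L_r}4\sum_{t=1}^{T-1}\lambda^{t-1}.$$

This proves the lower bounds in (b) and (c).

For the upper bounds, consider $\tilde\Gamma_\eta$ in the notation of Appendix A.1, and assume $\eta\ge B^2/(2R)$.

*Bounded values.* We show $\operatorname{sp}V_t\le B$ by backward induction. If $\operatorname{sp}V_{t+1}\le B$, then $\operatorname{sp}Q_t\le R+B\le2B$. Jensen's inequality and Hoeffding's lemma give

$$0\le V_t(s)-\sum_aq_t(a\mid s)Q_t(s,a)\le\frac{(2B)^2}{8\eta}\le R.$$

By Assumption 2 and (F3), the function $s\mapsto\sum_aq_t(a\mid s)Q_t(s,a)$ has span at most $R+\gamma\kappa B$. So $\operatorname{sp}V_t\le2R+\gamma\kappa B=B$. By (4), it follows that $\operatorname{sp}g_t\le c\Delta_t$.

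*Mixing under $\pi$.* The bound (5) holds along any differentiable path of action values. Integrating it along the segment from $0$ to $Q_t$ gives $\|\pi_t(\cdot\mid s)-q_t(\cdot\mid s)\|\le B/(2\eta)$. Hence, at any mean field, the rows of the state transition matrix under $\pi$ are within distance $\kappa_\eta=\min\{1,\kappa+B/\eta\}$ of each other. Put

$$\lambda_f=\kappa_\eta+L_p,\qquad\lambda_b=\gamma\kappa_\eta,\qquad\lambda_\eta=\lambda_f\lambda_b.$$

Then $\lambda\le\lambda_\eta\le\lambda+(2+L_p)B/\eta$.

*Sensitivity.* By (4) and (F3),

$$\operatorname{sp}\dot V_t\le c\Delta_t+\lambda_b\operatorname{sp}\dot V_{t+1},\qquad\operatorname{sp}\dot Q_t\le c\Delta_t+\gamma\operatorname{sp}\dot V_{t+1}.$$

Therefore $\operatorname{sp}\dot Q_t\le(c/\kappa_\eta)\sum_{j\ge t}\lambda_b^{j-t}\Delta_j$.

Now differentiate (2). By (F3), (5) and Assumption 1, the three resulting terms have norms at most $\kappa_\eta e_t$, $\operatorname{sp}\dot Q_t/(4\eta)$ and $L_pe_t$. Iterating from $e_0=0$,

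$$e_t\le\frac c{4\eta\kappa_\eta}\sum_{k=0}^{t-1}\lambda_f^{t-1-k}\sum_{j=k}^{T-1}\lambda_b^{j-k}\Delta_j.\tag{13}$$

*The case $\lambda<1$.* The hypothesis on $\eta$ gives $1-\lambda_\eta\ge(1-\lambda)/2$. Choose $w=(\lambda_f+1/\lambda_b)/2$, so that

$$1-\lambda_bw=\frac{1-\lambda_\eta}2,\qquad w-\lambda_f=\frac{1-\lambda_\eta}{2\lambda_b}.$$

Insert $\Delta_j\le w^{j-1}d_w(\mu,\mu')$ into (13) and sum both geometric series. This gives (3) with

$$K=\frac c{4\eta\kappa_\eta(1-\lambda_bw)(w-\lambda_f)}=\frac{\gamma c}{\eta(1-\lambda_\eta)^2}\le\frac{4\gamma c}{\eta(1-\lambda)^2}<1,$$

which proves (a).

*The case $\lambda\ge1$.* Choose $w=\lambda_f$. Since $\kappa_\eta\lambda_f\ge1$, the bound (13) gives (3) with

$$K=\frac c{4\eta}\sum_{i=0}^{T-1}(T-i)\lambda_\eta^i.$$

If $\eta\ge(2+L_p)BT$, then $\lambda_\eta^i\le\lambda^i(1+1/T)^T\le3\lambda^i$ for $i<T$. Thus $\tilde\Gamma_\eta$ is a contraction whenever

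$$\eta>\max\Bigl\{\frac{B^2}{2R},\ (2+L_p)BT,\ \frac{3c}4\sum_{i=0}^{T-1}(T-i)\lambda^i\Bigr\}.$$

The right side is $O(T^2)$ for $\lambda=1$ and $O(\lambda^T)$ for $\lambda>1$. This proves (b) and (c). ∎
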